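\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp black-box bounds for all-at-once solvers with real-shifted
spatial preconditioners for heat and wave equations}
\author{Claude}
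\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the spatial matrices cannot be diagonalized cheaply, the sine transform
based MINRES method of Hon, Fung, Dong and Serra-Capizzano reduces each
iteration to one parallel round of symmetric positive definite problems with
matrices $\sigma M+K$, $\sigma>0$. We determine how far methods of this kind
can be improved if these problems are treated by preconditioners with condition
number at most $\kappa>1$. We allow every deterministic method that uses the
matrices as black boxes and makes a number of calls independent of their size.
Errors are worst-case errors in energy norms, in exact arithmetic. Let
$\eta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For equations of heat type and a
multistep scheme with stability angle $\alpha\in(0,\pi/2]$, the smallest error
that $k$ rounds can guarantee for every number of time steps is
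$\alpha^{-1}\eta^{k\alpha/\pi}$, up to absolute constants. For equations of
wave type and $n$ steps of the average acceleration scheme, there is a sharp
threshold at $k_*=\pi n/(2\log(1/\eta))$ rounds. If $n\to\infty$ and $k/k_*$
tends to a limit below one, no method is asymptotically better than returning
zero. If the limit is above one, the optimal error decays exponentially in $n$,
and we find the exponent. The lower bounds come from one explicit family of
preconditioners whose error oscillates with $\log\sigma$. They are matched by a
nonadaptive method that continues the shifted solutions analytically
in~$\sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

All-at-once methods collect the time levels of an evolutionary partial
differential equation in one linear system, and then look for a preconditioner
that acts on all levels in parallel; see \cite{GWZ,MPW} and the references
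therein. On a large machine, their running time depends on how many spatial
solves must be performed one after another. We study this number for a class of
methods suggested by the sine transform approach of Hon, Fung, Dong and
Serra-Capizzano \cite{HFDS}.

Our first model problem is the semidiscrete heat equation
$M_m\dot u+K_mu=f$, with mass and stiffness matrices of size $m$. Taking $n$
steps of size $\tau$ with a linear multistep scheme gives
\begin{equation}\label{eq:system}
\mathcal T\bu=\bff,\qquad \mathcal T=T_n[a]\otimes M+T_n[b]\otimes K,
\qquad M=M_m,\quad K=\tau K_m .
\end{equation}
Here $T_n[g]$ is the lower triangular Toeplitz matrix whose first column holds
the first $n$ Taylor coefficients of $g$. For \eqref{eq:system} we assume the
following.
\begin{enumerate}
\item The matrices $M$ and $K$ are real symmetric positive definite (SPD). They
need not commute.
\item The real polynomials $a$ and $b$ have no zero in the open unit disc $\D$,
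and $d=a/b$ satisfies
\begin{equation}\label{eq:angle}
\sup_{\zeta\in\D}|\arg d(\zeta)|=\pi-\alpha,\qquad 0<\alpha\le\pi/2 .
\end{equation}
\end{enumerate}
Thus $\alpha$ is the largest angle for which the scheme is $A(\alpha)$-stable.
The $\theta$-method has $a=1-\zeta$ and $b=\theta+(1-\theta)\zeta$, with
$\alpha=\pi/2$ for $1/2\le\theta\le1$. The backward difference formulas (BDF)
of orders one to six also satisfy the assumption.

For the $\theta$-method, Hon et al.\ reverse the block rows of $\mathcal T$ to
make it symmetric and apply the minimal residual method (MINRES). Their first
preconditioner needs a fast diagonalization of $M$ and $K$. To remove this
requirement, they introduce a second one,
\[
\mathcal P_\theta=\mathcal H\otimes M+\mathcal H_\theta\otimes K,
\]
where $\mathcal H$ and $\mathcal H_\theta$ are SPD matrices diagonalized by the
discrete sine transform. Inverting $\mathcal P_\theta$ amounts to $n$
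independent SPD problems with matrices
\[
A_\sigma=\sigma M+K,\qquad \sigma>0,
\]
for which they suggest multigrid. They single out $\mathcal P_\theta$ for
further study, and they propose sine transform preconditioning for banded block
lower triangular Toeplitz systems in general.

The attraction of $\mathcal P_\theta$ is that its shifts are real and positive,
so an ordinary elliptic preconditioner $Q_\sigma$ can stand in for
$A_\sigma^{-1}$. We ask what can be achieved if this feature is kept and
everything else is changed: the transform, the shifts, the number of
simultaneous solves, and the outer iteration. Suppose that the eigenvalues of
$Q_\sigma A_\sigma$ lie in $[1,\kappa]$, where $\kappa>1$, and call one batch
of simultaneous applications of the $Q_\sigma$ a \emph{round}. Chebyshev
iteration solves a single time step with the convergence factor
\[
\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
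\]
per round. For the deterministic black-box methods of
Definition~\ref{def:method}, we obtain two sharp results on the worst-case
error.

First, the optimal convergence factor for \eqref{eq:system}, uniformly in $n$,
is exactly $\eta^{\alpha/\pi}$ (Theorem~\ref{thm:heat}). The two bounds on the
error after $k$ rounds differ by an absolute constant, independent of $k$,
$\kappa$ and the scheme. At small tolerances, the whole time interval therefore
costs $\pi/\alpha$ times as many rounds as Chebyshev iteration needs for one
time step.

Second, nothing comparable is possible for the wave equation, although its
all-at-once matrix has the same structure. For the average acceleration scheme,
the optimal error passes from $1-o(1)$ to an exponentially small value at
\begin{equation}\label{eq:threshold}
k_*=\frac{\pi n}{2\log(1/\eta)}
\end{equation}
rounds (Theorem~\ref{thm:wave}). For large $\kappa$ this is about
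$\frac\pi4\sqrt\kappa$ consecutive rounds \emph{per time step}. We also
determine the exponential rate beyond the threshold.

Convergence rates independent of the mesh are known for several parabolic
all-at-once solvers \cite{CMS,LLHW,NS}. The closest to our setting is that of
Neum\"uller and Smears \cite{NS}, which combines a sine transform with inexact
real-shifted solves. These are upper bounds for particular algorithms. The
negative results of \cite{ST} concern multilevel matrix algebra
preconditioners, and the bound on parallel time in \cite{Worley} is
logarithmic. For waves, the difficulties of parareal and of multigrid reduction
in time are well documented \cite{Ruprecht,SMHD}, again method by method. Lower
bounds for black-box access to one matrix go back to Nemirovsky and Yudin
\cite{NY}; see \cite{DEM} for recent results. They do not cover a method that
combines preconditioners for many shifts. We are not aware of an earlier
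determination of the factor $\eta^{\alpha/\pi}$ or of the threshold
\eqref{eq:threshold}.

Several ingredients are classical. Real poles have long been used to
approximate evolution operators \cite{Andersson,EH,HK}. Analytic continuation
retains only a fraction of the digits in its data, by the three-lines theorem
\cite{Trefethen}, and our example is built around the extremal function of that
theorem. Our method combines sinc interpolation with a Gaussian multiplier
\cite{SS} and convolution quadrature \cite{Lubich}. The reduction from general
algorithms to linear spans follows the resisting oracle idea of \cite{NY}. The
main new step is a family of fixed SPD preconditioners on which neither
restarts nor adaptive choices of shifts can avoid the loss.

Section~\ref{sec:prelim} collects preliminary facts and defines the class of
methods. Section~\ref{sec:main} presents the method, the example, and the
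result for heat equations. Wave equations are treated in
Section~\ref{sec:wave}. Section~\ref{sec:examples} evaluates the bounds, and
Section~\ref{sec:conclusion} discusses their scope and some open problems.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ denotes an absolute constant that may change from line to line.
Logarithms and powers are principal, and $A_z=zM+K$ for every $z\in\C$. For an
SPD matrix $A$, a vector $\bx$ and a matrix $Z$, we write
\[
\|\bx\|_A=\|A^{1/2}\bx\|_2,\qquad \|Z\|_{[A]}=\|A^{1/2}ZA^{1/2}\|_2 .
\]
If $A\preceq cB$, then $\|Z\|_{[A]}\le c\|Z\|_{[B]}$. For a number of rounds
$k\ge1$, we set
\[
\beta=\frac1\pi\log\frac1\eta,\qquad \omega=k\beta,\qquad\text{so that}\quad
\eta^k=e^{-\pi\omega}.
\]

\subsection{Block Toeplitz matrices}

The notation $T_n[g]$ also applies to matrix-valued functions $g$ holomorphic
in $\D$. We use the standard relations $T_n[g_1g_2]=T_n[g_1]T_n[g_2]$ and
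$\|T_n[g]\|_2\le\sup_\D\|g\|_2$, together with the following estimates.

\begin{lemma}\label{lem:toeplitz}
Let $g$ be holomorphic in $\D$.
\begin{enumerate}
\item[(i)] We have $\|T_n[g]\|_2\le e\max_{|\zeta|=e^{-1/n}}\|g(\zeta)\|_2$.
\item[(ii)] If $g$ is scalar and bounded, then
$\|T_n[g]\|_2\ge|g(\zeta_0)|-|\zeta_0|^n\sup_\D|g|$ for all $\zeta_0\in\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $T_n[g]$ and $T_n[g(e^{-1/n}\,\cdot\,)]$ are related by a diagonal
similarity with condition number at most $e$. This gives (i).

For (ii), let $c(\zeta)=(1-|\zeta_0|^2)^{1/2}/(1-\bar\zeta_0\zeta)$, whose
coefficient sequence has norm one. The first $n$ coefficients of $gc$ have norm
at most $\|T_n[g]\|_2$, and the remaining ones have norm at most $\sup_\D|g|$.
Split the series for $g(\zeta_0)=(1-|\zeta_0|^2)^{1/2}(gc)(\zeta_0)$
accordingly and apply the Cauchy--Schwarz inequality to both parts.
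\end{proof}

\subsection{Methods with real-shifted preconditioners}

\begin{definition}\label{def:instance}
An \emph{instance} of size $m$ consists of real SPD matrices $M$, $K$ and
$Q_\sigma$, $\sigma>0$, of size $m$, such that all eigenvalues of every
$Q_\sigma A_\sigma$ lie in $[1,\kappa]$.
\end{definition}

\begin{definition}\label{def:method}
A \emph{$k$-round method} is a deterministic procedure that knows $m$, $n$,
$\kappa$, the scheme and the data vector. It accesses the instance in two ways.
\begin{enumerate}
\item In a \emph{free call}, it submits $\bx\in\R^m$ and receives its choice of
$M\bx$, $K\bx$, $M^{-1}\bx$ or $K^{-1}\bx$.
\item In a \emph{round}, it submits a finite list of pairs $(\sigma_i,\bx_i)$
and then receives all vectors $Q_{\sigma_i}\bx_i$.
\end{enumerate}
Each submission, and the output, may depend arbitrarily on earlier answers.
Whatever the answers are, the method uses at most $k$ rounds and submits at
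most $N$ vectors in total. The bound $N$ may depend on $n$, $k$, $\kappa$ and
the scheme, but not on $m$.
\end{definition}

If the spatial inverses in $\mathcal P_\theta^{-1}$ are replaced by the
$Q_\sigma$, then $k$ steps of preconditioned MINRES form a $(k+1)$-round
method. Other transforms in time, other Krylov methods, inner iterations and
adaptive shifts are all permitted. Some bound on $N$ is needed, since $2m$ free
calls reveal $M$ and $K$.

Let $p_k$ be the Chebyshev polynomial of degree $k$ for $[1,\kappa]$, scaled so
that $p_k(0)=1$. Then $|p_k|\le2\eta^k$ on $[1,\kappa]$
\cite[Section~3.1]{Greenbaum}. The matrix
$X_\sigma=(I-p_k(Q_\sigma A_\sigma))A_\sigma^{-1}$ can be applied with $k$
consecutive uses of $Q_\sigma$, and
\begin{equation}\label{eq:cheb}
\|A_\sigma^{-1}-X_\sigma\|_{[A_\sigma]}
=\|p_k(A_\sigma^{1/2}Q_\sigma A_\sigma^{1/2})\|_2\le2e^{-\pi\omega}.
\end{equation}

\subsection{Positive quadrature}

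The following result will turn multiplication operators into finite matrices.

\begin{theorem}[Richter; see {\cite[Theorem~1.24]{Schmudgen}}]\label{thm:richter}
Let $f_1,\dots,f_L$ be real functions that are integrable with respect to a
positive measure $\lambda$. There are $L'\le L$ points $\xi_l$ and weights
$\lambda_l>0$ such that
$\int f_i\,d\lambda=\sum_{l=1}^{L'}\lambda_lf_i(\xi_l)$ for $i=1,\dots,L$.
\end{theorem}

\section{Main results}\label{sec:main}

We first construct an approximation to $A_z^{-1}$ for complex $z$, and then an
example that limits every method. Both are used again in
Section~\ref{sec:wave}.

\subsection{Continuation in the shift}

Put $h=\pi/\omega$ and $\sigma_j=e^{jh}$ for $j\in\mathbb Z$. For
$z\in\C\setminus(-\infty,0]$, define
\begin{equation}\label{eq:weights}
c_j(z)=\frac{\sin\omega(\xi-jh)}{\omega(\xi-jh)}\,e^{-(\xi-jh)^2/8},
\qquad \xi=\log z .
\end{equation}
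These functions are holomorphic, and they are real for $z>0$.

\begin{proposition}\label{prop:upper}
Let $\omega\ge1/2$, $0<\gamma<\pi$ and $|\arg z|\le\pi-\gamma$. If
$Jh\ge\bigl|\log|z|\bigr|+4\sqrt{\pi\omega}$, then every instance satisfies
\[
\Bigl\|A_z^{-1}-\sum_{|j|\le J}c_j(z)X_{\sigma_j}\Bigr\|_{[A_{|z|}]}
\le\frac{C}{\sin\gamma}\,e^{-\omega\gamma}.
\]
\end{proposition}

\begin{proof}
Let $t_j=|jh-\re\xi|$. From $(\sin u)/u=\frac12\int_{-1}^1e^{\ii ut}\,dt$ we get
\[
|c_j(z)|\le Ce^{-t_j^2/8}\,\frac{\sinh\omega(\pi-\gamma)}{\omega(\pi-\gamma)}.
\]
An interval of length one contains at most $C\omega$ of the points $jh$, and
$\pi-\gamma\ge\sin\gamma$. Hence
\begin{equation}\label{eq:lebesgue}
\sum_{j\in\mathbb Z}|c_j(z)|\,e^{t_j+t_j^2/16}
\le\frac{C}{\sin\gamma}\,e^{\omega(\pi-\gamma)} .
\end{equation}
Since $A_{|z|}\preceq e^{t_j}A_{\sigma_j}$, we obtain from \eqref{eq:cheb} that
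\[
\|A_{\sigma_j}^{-1}-X_{\sigma_j}\|_{[A_{|z|}]}\le2e^{-\pi\omega}e^{t_j},
\qquad \|A_{\sigma_j}^{-1}\|_{[A_{|z|}]}\le e^{t_j}.
\]
For $|j|>J$ we have $t_j^2/16\ge\pi\omega$. By \eqref{eq:lebesgue}, the finite
sum in the statement therefore differs from
$\sum_{j\in\mathbb Z}c_j(z)A_{\sigma_j}^{-1}$ by at most
$Ce^{-\omega\gamma}/\sin\gamma$.

Now diagonalize $M$ and $K$ by a common congruence. It remains to show that,
for every $s>0$,
\begin{equation}\label{eq:scalar}
\Bigl|R(\xi)-\sum_{j\in\mathbb Z}c_j(z)R(jh)\Bigr|
\le\frac C\gamma e^{-\omega\gamma},
\qquad\text{where}\quad R(v)=\frac{s+|z|}{s+e^v}.
\end{equation}
Both terms on the left agree if $\xi\in h\mathbb Z$, so assume otherwise. We
integrate
\[
\Psi(v)=\frac{R(v)\,e^{-(v-\xi)^2/8}\sin\omega\xi}{(v-\xi)\sin\omega v}
\]
around the strip $|\im v|<2\pi$. Vertical sides are placed halfway between grid
points, and their contributions vanish in the limit because of the Gaussian.
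The residues at $\xi$ and $jh$ are $R(\xi)$ and $-c_j(z)R(jh)$.

The only other poles are $v=\log s\pm\ii\pi$. There the residue of $R$ has
modulus $1+|z|/s\le2e^{|\re(v-\xi)|}$. On the lines $\im v=\pm2\pi$ we have
$|R(v)|\le e^{|\re(v-\xi)|}$. Both at these two poles and on these two lines,
\[
|v-\xi|\ge\gamma,\qquad
|e^{-(v-\xi)^2/8}|\le Ce^{-(\re(v-\xi))^2/8},\qquad
\Bigl|\frac{\sin\omega\xi}{\sin\omega v}\Bigr|
\le\frac{e^{\omega(\pi-\gamma)}}{\sinh\pi\omega}\le Ce^{-\omega\gamma}.
\]
The two residues and the two line integrals are thus at most
$Ce^{-\omega\gamma}/\gamma$ in modulus, which proves \eqref{eq:scalar}.
\end{proof}

\subsection{A family of hard spatial preconditioners}

In our example, $M$ is the identity, and $K$ and $Q_\sigma$ act on functions of
$s>0$ and of a point $w$ on the unit circle $\T$. They multiply by $s$ and by
\begin{equation}\label{eq:hard}
q_\sigma(s,w)=\frac{|w-\eta\sigma^{\ii\beta}|^2}{(1-\eta)^2(s+\sigma)}
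=\frac{1+\eta^2-2\eta\cos(\arg w-\beta\log\sigma)}{(1-\eta)^2(s+\sigma)},
\end{equation}
respectively. Since $(1+\eta)/(1-\eta)=\sqrt\kappa$, we have
\begin{equation}\label{eq:quality}
1\le(s+\sigma)q_\sigma\le\kappa .
\end{equation}
The frequency $\beta$ is chosen so that one substitution for $w$, of modulus at
most one, cancels the poles $s=-\sigma$ for all shifts at once.

To describe this substitution, we use the conformal map
\begin{equation}\label{eq:map}
z(y)=\Bigl(\frac{1-y}{1+y}\Bigr)^2
\end{equation}
from $\D$ onto $\C\setminus(-\infty,0]$. It satisfies
\begin{equation}\label{eq:mapfacts}
\frac{z'(y)}{z(y)}=-\frac4{1-y^2},\qquad
\cos\frac{\arg z(y)}2=\frac{1-|y|^2}{|1-y^2|}.
\end{equation}
Set
\begin{equation}\label{eq:phi}
s(y)=-z(y),\qquad \phi(y)=\eta\,z(y)^{\ii\beta},\qquad\text{so that}\quad
|\phi(y)|=e^{-\beta(\pi+\arg z(y))}\le1 .
\end{equation}
Both functions extend continuously to the open upper and lower half circles
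$\T_+$ and $\T_-$. At $y=e^{\ii\mu}$ we have $s(y)=\tan^2(\mu/2)$. Moreover,
$\phi=s^{\ii\beta}$ on $\T_+$ and $|\phi|=\eta^2$ on $\T_-$.

Let $\F_j$ be the real vector space of all real-valued functions
\[
x(s,w)=\sum_{|i|\le j}x_i(s)w^i,\qquad s>0,\quad w\in\T,
\]
where the $x_i$ are complex rational functions without poles in $(0,\infty)$
and
\[
x^\sharp(y):=\sum_{|i|\le j}x_i(s(y))\,\phi(y)^i
\]
has only removable singularities in $\D$. Clearly
$1\in\F_0\subset\F_1\subset\cdots$.

Integrals over $\T$ and $\T_\pm$ are taken with respect to $d\mu/2\pi$. Define
a probability measure $\nu$ on pairs $(y,w)\in(\T_+\cup\T_-)\times\T$ as
follows. The point $y$ is uniform. If $y\in\T_+$, then $w=\phi(y)$. If
$y\in\T_-$, then $w$ has as density the Poisson kernel of the point $\phi(y)$.
In both cases,
\begin{equation}\label{eq:poisson}
\text{the conditional mean of $w^i$ given $y$ is $\phi(y)^i$,}
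\qquad i=0,1,2,\dots
\end{equation}
Functions of $s$ are regarded as functions of $y$ through $s=s(y)$.

Finally, let $\mathcal A_0$ be the set of functions $G$ that are continuous on
$\overline\D$, holomorphic in $\D$, and zero at the origin. We call $G$
\emph{flat} if $G(y)=O(|1-y^2|^j)$ for every $j$.

\begin{lemma}\label{lem:invariant}
\begin{enumerate}
\item[(i)] Multiplication by $s$ or $s^{-1}$ maps $\F_j$ into itself.
Multiplication by any $q_\sigma$ maps $\F_j$ into $\F_{j+1}$.
\item[(ii)] If $G\in\mathcal A_0$ is flat and $x\in\F_k$, then
$\int G(y)w^kx\,d\nu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $x\mapsto x^\sharp$ is multiplicative, and $s(y)^{\pm1}$ is holomorphic
in $\D$. Writing the numerator of \eqref{eq:hard} as
$(w-\eta\sigma^{\ii\beta})(w^{-1}-\eta\sigma^{-\ii\beta})$ gives
\[
q_\sigma^\sharp=\frac{\eta}{(1-\eta)^2}\cdot
\frac{z^{\ii\beta}-\sigma^{\ii\beta}}{\sigma-z}\,
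\bigl(\phi^{-1}-\eta\sigma^{-\ii\beta}\bigr),\qquad z=z(y).
\]
The singularity at $z=\sigma$ is removable, and (i) follows.

For (ii), note that $w^kx$ is a polynomial in $w$. Its coefficients grow at
most like a power of $|1-y^2|^{-1}$, so the integral exists. By
\eqref{eq:poisson}, it equals $\int_\T G\phi^kx^\sharp$. The function
$x^\sharp$ is continuous on $\overline\D\setminus\{\pm1\}$ and also has at most
power growth at $\pm1$. Hence $G\phi^kx^\sharp\in\mathcal A_0$, and its mean
over $\T$ is zero.
\end{proof}

The next proposition turns this lemma into a bound for arbitrary methods on
finite matrices.

\begin{proposition}\label{prop:lower}
Let $F:(0,\infty)\to\R$ be bounded and continuous, and let $\chi(s)=1/s$ or
$\chi(s)=1+s$. Suppose that a $k$-round method, given $\bv$, returns $\by$ with
\[
\|\by-F(K)\bv\|_{\chi(K)}\le\epsilon\,\|\bv\|_{\chi(K)}
\]
for all $\bv$ and all instances with $M=I$. Then every $G\in\mathcal A_0$
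satisfies
\begin{equation}\label{eq:dual}
\Bigl|\int_\T\re(G\phi^k)\,F\Bigr|
\le\epsilon\Bigl(\int_{\T_+}|\re(G\phi^k)|+\int_{\T_-}|G|\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:dual2}
\Bigl|\int_\T G\phi^kF\Bigr|\le\epsilon\int_\T|G| .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:dual2} follows from \eqref{eq:dual} after multiplying $G$
by a constant of modulus one. For $t>0$, the function
$G\exp(-t(z^{1/4}+z^{-1/4}))$ is flat, because
$\re z^{\pm1/4}\ge|z|^{\pm1/4}/\sqrt2$. It converges boundedly to $G$ on
$\T_\pm$ as $t\to0$. We may therefore assume that $G$ is flat and not
identically zero.

Put $g=\re(G(y)w^k)$ and $d\lambda=|g|\chi^{-1}d\nu$. By flatness, all elements
of $\F_k$ are square integrable for $\lambda$ and for $\chi\lambda$. They are
real analytic in $(s,w)$, and $\lambda$ has positive density on a nonempty open
subset of $\T_-\times\T$. Thus two of them that agree $\lambda$-almost
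everywhere agree everywhere.

\emph{Step 1: answering the calls.} Let $N$ be the bound in
Definition~\ref{def:method}, and put
\[
D=2N+2,\qquad L=D(D+1)/2+2,\qquad m=L+D .
\]
Consider the real Hilbert space $L^2(\lambda)\oplus\R^D$. On the first summand,
let $K$ and $Q_\sigma$ multiply by $s$ and $q_\sigma$. On the second, let them
multiply by $1$ and $(1+\sigma)^{-1}$. Let $M$ be the identity.

Run the method on a vector $\bv\in\R^m$ with $\|\bv\|_2^2=\int d\lambda$. We
maintain a subspace $V\subset\R^m$ and a linear isometry
$U:V\to L^2(\lambda)\oplus\R^D$, starting from $V=\R\bv$ and $U\bv=(1,0)$.
\begin{itemize}
\item If a vector $\bx\notin V$ is submitted, add it to $V$. Map its normalized
component orthogonal to the old $V$ to a unit vector of $\{0\}\oplus\R^D$ that
is orthogonal to the old range of $U$. Such a vector exists while $\dim V<D$.
\item To answer a call on $\bx\in V$, apply the requested operator to $U\bx$.
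If the result is not in the range of $U$, add to $V$ a unit vector orthogonal
to $V$, and map it to the normalized component of the result orthogonal to that
range. Return the preimage of the result under $U$.
\end{itemize}
In a round, all submissions are processed before any answer. The output $\by$
is processed as a last submission. At most $2N+1$ extensions occur, so
$\dim V<D$ before each of them.

By Lemma~\ref{lem:invariant}(i) and induction, the range of $U$ lies in
$\F_j\oplus\R^D$ as long as at most $j$ rounds have been answered. In
particular, the first component $x$ of $U\by$ belongs to $\F_k$.

\emph{Step 2: a finite instance with the same answers.} Let
$x^{(1)},x^{(2)},\dots$ be the first components of the images of a basis of the
final space $V$. Apply Theorem~\ref{thm:richter} to the at most $L$ functions
\[
x^{(i)}x^{(j)}\quad(i\le j),\qquad \chi,\qquad \chi\,(F-x)^2 .
\]
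With the resulting points $\xi_l$ and weights $\lambda_l$, define diagonal
matrices of size $m$ by
\[
K'=\diag(s(\xi_l))\oplus I,\qquad
Q'_\sigma=\diag(q_\sigma(\xi_l))\oplus(1+\sigma)^{-1}I .
\]
The sampling map
$S(f,\mathbf a)=\bigl((\sqrt{\lambda_l}f(\xi_l))_l,\mathbf a,0\bigr)\in\R^m$
intertwines the operators of Step~1 with these matrices. It preserves inner
products on the range of $U$. Hence $SU$ extends from $V$ to an orthogonal
matrix $W$.

By \eqref{eq:quality}, the matrices $M=I$, $K=W^\top K'W$ and
$Q_\sigma=W^\top Q'_\sigma W$ form an instance. It gives exactly the answers of
Step~1, so the method returns $\by$ on it. For this instance,
\[
\|\bv\|_{\chi(K)}^2=\int|g|\,d\nu,\qquad
\|\by-F(K)\bv\|_{\chi(K)}^2\ge\int|g|\,(F-x)^2\,d\nu .
\]

\emph{Step 3: the estimate.} Since $x$ is real, Lemma~\ref{lem:invariant}(ii)
gives $\int gx\,d\nu=0$. By the Cauchy--Schwarz inequality and the hypothesis,
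\[
\Bigl|\int gF\,d\nu\Bigr|=\Bigl|\int g\,(F-x)\,d\nu\Bigr|
\le\epsilon\int|g|\,d\nu .
\]
By \eqref{eq:poisson}, the left side is that of \eqref{eq:dual}. On the right,
$g=\re(G\phi^k)$ almost surely when $y\in\T_+$, and $|g|\le|G|$ when
$y\in\T_-$.
\end{proof}

\subsection{The optimal convergence factor for heat equations}

Let $E^{\mathrm H}_k(n)$ be the infimum of all $\epsilon$ for which some
$k$-round method for \eqref{eq:system} returns $\widetilde\bu$ with
\begin{equation}\label{eq:heaterror}
\|(T_n[b]\otimes I)(\bu-\widetilde\bu)\|_{I\otimes K}
\le\epsilon\,\|\bff\|_{I\otimes K^{-1}}
\end{equation}
for all $\bff$ and all instances of all sizes. These are the discrete
$L^2(H^1)$ and $L^2(H^{-1})$ norms of the usual energy estimate. The factor
$T_n[b]$ is the identity for BDF schemes, and it forms midpoint values for the
Crank--Nicolson scheme. By \eqref{eq:angle},
\begin{equation}\label{eq:stable}
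\Bigl|\frac{s}{s+d(\zeta)}\Bigr|\le\frac1{\sin\alpha},
\qquad s>0,\quad\zeta\in\D,
\end{equation}
so the output zero satisfies \eqref{eq:heaterror} with $\epsilon=1/\sin\alpha$.

\subsubsection{Implementation}

Assume $\omega\ge1/2$, and let $J$ be the smallest integer with
\[
Jh\ge\max_{|\zeta|=e^{-1/n}}\bigl|\log|d(\zeta)|\bigr|+4\sqrt{\pi\omega}.
\]
The method has two steps.
\begin{enumerate}
\item Compute $\bv_j=(I\otimes X_{\sigma_j})\bff$ for $|j|\le J$.
\item Return $\widetilde\bu=\sum_{|j|\le J}(T_n[c_j(d)/b]\otimes I)\,\bv_j$.
\end{enumerate}
Step~1 consists of $(2J+1)n$ independent Chebyshev iterations and takes $k$
rounds. Step~2 consists of convolutions in time with real weights, which can be
evaluated by fast Fourier transforms. Each linear factor of $a/a(0)$ or
$b/b(0)$ has modulus between $1/(2n)$ and $2$ on $|\zeta|=e^{-1/n}$. Hence, for
a fixed scheme, $J=O(\omega(\log2n+\sqrt\omega))$.

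\subsubsection{Error analysis}

\begin{theorem}\label{thm:heat}
Under the two assumptions of Section~\ref{sec:intro}, for all $\kappa>1$ and
$k\ge1$,
\[
\frac1{4\alpha}\,\eta^{k\alpha/\pi}
\le\liminf_{n\to\infty}E^{\mathrm H}_k(n)
\le\sup_{n\ge1}E^{\mathrm H}_k(n)
\le\frac C\alpha\,\eta^{k\alpha/\pi}.
\]
\end{theorem}

\begin{proof}
Note that $\eta^{k\alpha/\pi}=e^{-\omega\alpha}$ and $\sin\alpha\ge2\alpha/\pi$.
If $\omega<1/2$, the output zero proves the upper bound. Otherwise, the
two-step method gives
\[
(T_n[b]\otimes I)(\bu-\widetilde\bu)=T_n[\Delta]\,\bff,\qquad
\Delta(\zeta)=A_{d(\zeta)}^{-1}-\sum_{|j|\le J}c_j(d(\zeta))X_{\sigma_j}.
\]
Since $K\preceq A_{|d(\zeta)|}$, Proposition~\ref{prop:upper} with
$\gamma=\alpha$ bounds $\|\Delta(\zeta)\|_{[K]}$ by
$Ce^{-\omega\alpha}/\sin\alpha$ on $|\zeta|=e^{-1/n}$. The upper bound follows
from Lemma~\ref{lem:toeplitz}(i), applied to $K^{1/2}\Delta K^{1/2}$.

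For the lower bound, suppose that a method satisfies \eqref{eq:heaterror}. Take
real unit vectors $\mathbf p,\mathbf q\in\R^n$. Given $\bv$, run the method on
$\bff=\mathbf q\otimes\bv$ and use one more free call to form
$\by=(\mathbf p^\top T_n[b]\otimes K)\widetilde\bu$. This procedure satisfies
the hypothesis of Proposition~\ref{prop:lower} with
\[
\chi(s)=1/s,\qquad F(s)=\mathbf p^\top T_n\bigl[s/(s+d)\bigr]\mathbf q .
\]

Fix $\zeta_0\in\D$ and put $\gamma=\pi-|\arg d(\zeta_0)|$. After conjugating
$\zeta_0$ if necessary, $\arg d(\zeta_0)=\gamma-\pi$. Let $y_0\in\D$ solve
$z(y_0)=d(\zeta_0)$, and set
\[
G(y)=\frac{(1-|y_0|^2)\,y}{(1-\bar y_0y)^2},\qquad
\ell(\zeta)=\int_\T G\phi^k\,\frac{s}{s+d(\zeta)} .
\]
Then $\int_\T|G|=1$. By \eqref{eq:stable}, $\ell$ is holomorphic in $\D$ and
$|\ell|\le1/\sin\alpha$. Inequality \eqref{eq:dual2} says that
$|\mathbf p^\top T_n[\ell]\mathbf q|\le\epsilon$ for all real unit vectors.
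Taking real and imaginary parts gives $\|T_n[\ell]\|_2\le2\epsilon$.

The integrand of $\ell(\zeta_0)$ is $G\phi^kz/(z-z(y_0))$. After division by
$y$, it is bounded near $\T$ and has a single pole in $\D$, at $y_0$. The
residue theorem, \eqref{eq:mapfacts} and \eqref{eq:phi} yield
\[
|\ell(\zeta_0)|=\frac{|\phi(y_0)|^k}{1-|y_0|^2}\,
\Bigl|\frac{z(y_0)}{z'(y_0)}\Bigr|
=\frac{e^{-\omega\gamma}}{4\sin(\gamma/2)}\ge\frac{e^{-\omega\gamma}}{2\gamma}.
\]
By Lemma~\ref{lem:toeplitz}(ii), we conclude that
\[
E^{\mathrm H}_k(n)\ge\frac{e^{-\omega\gamma}}{4\gamma}
-\frac{|\zeta_0|^n}{2\sin\alpha}\qquad\text{for every }n .
\]
Let $n\to\infty$, and then choose $\zeta_0$ so that $\gamma\to\alpha$.
\end{proof}

For fixed $\kappa$ and $\alpha$, the least number of rounds that guarantees the
tolerance $\epsilon$ for every $n$ is therefore
\[
\frac\pi\alpha\cdot\frac{\log(1/\epsilon)}{\log(1/\eta)}+O(1),
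\qquad\epsilon\to0 .
\]
In particular, for the $\theta$-method with $1/2\le\theta\le1$, no modification
of $\mathcal P_\theta$ or of the outer iteration within
Definition~\ref{def:method} can guarantee a factor below $\sqrt\eta$ per round
uniformly in $m$ and $n$.

\section{Extension to wave equations}\label{sec:wave}

We now consider $M_m\ddot u+K_mu=0$ with zero initial velocity. With $M=M_m$
and $K=\tau^2K_m/4$, the average acceleration scheme reads
\begin{equation}\label{eq:wave}
(M+K)\bu^{(j+1)}-2(M-K)\bu^{(j)}+(M+K)\bu^{(j-1)}=0,\qquad
\bu^{(-1)}=\bu^{(1)} .
\end{equation}
It is unconditionally stable. Its all-at-once matrix has the form
\eqref{eq:system} with $a=(1-\zeta)^2$ and $b=(1+\zeta)^2$. Thus $a/b$ is the
map $z$ in \eqref{eq:map}, and the stability angle is zero.

On an eigenvector of $M^{-1}K$ with eigenvalue $s=\tan^2(\mu/2)$, the solution
is $\bu^{(j)}=\cos(j\mu)\,\bu^{(0)}$. Summing over $j$ gives, for arbitrary
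initial data,
\begin{equation}\label{eq:generating}
\sum_{j\ge0}\bu^{(j)}\zeta^j=\tfrac12\bu^{(0)}
+\tfrac12\sqrt{z(\zeta)}\;A_{z(\zeta)}^{-1}(M+K)\bu^{(0)},\qquad\zeta\in\D .
\end{equation}

Let $E^{\mathrm W}_k(n)$ be the infimum of all $\epsilon$ for which some
$k$-round method, given $\bu^{(0)}$, returns $\widetilde\bu$ with
\[
\|\bu^{(n)}-\widetilde\bu\|_{M+K}\le\epsilon\,\|\bu^{(0)}\|_{M+K}
\]
for all initial data and all instances of all sizes. Only the last time level
is requested. The output zero shows that $E^{\mathrm W}_k(n)\le1$. We write
\[
r=\frac{k}{k_*}=\frac{2\omega}{n},\qquad
\Lambda(r)=r\arccos\frac1r-\arcosh r\quad(r\ge1).
\]
Since $\Lambda(1)=0$ and $\Lambda'(r)=\arccos(1/r)$, the function $\Lambda$ is
positive for $r>1$. We need one estimate for the Taylor coefficients of
$\phi^k$.

\begin{lemma}\label{lem:coefficient}
If $r>1$, the coefficient of $y^{n-1}$ in $\phi(y)^k$ has modulus at least
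$e^{-n\Lambda(r)}/(4e\omega)$.
\end{lemma}

\begin{proof}
Write $\phi^k=e^{-\pi\omega}\sum_{j\ge0}(-\ii)^jf_jy^j$, so that $f_0=1$, and
put $g_j=jf_j$. By \eqref{eq:mapfacts}, we have
$(1-y^2)(\phi^k)'=-4\ii\omega\phi^k$. Comparing coefficients gives
\[
g_0=0,\qquad g_1=4\omega,\qquad
g_{j+1}+g_{j-1}=4\omega f_j=\frac{4\omega}{j}\,g_j\quad(j\ge1).
\]
For $1\le j\le n$, let $t_j=\arcosh(2\omega/j)$, which decreases with $j$. We
claim that $g_{j+1}\ge e^{t_j}g_j>0$. Indeed, $g_{j-1}\le e^{-t_j}g_j$ holds
for $j=1$ and follows for larger $j$ from the previous step. The recurrence
then gives
\[
g_{j+1}=(e^{t_j}+e^{-t_j})g_j-g_{j-1}\ge e^{t_j}g_j .
\]
It also gives $4\omega f_{n-1}\ge g_n$, with equality if $n=1$. Consequently,
\[
\log f_{n-1}\ge\sum_{j=1}^{n-1}t_j\ge\int_1^n\arcosh\frac{2\omega}{x}\,dx .
\]
An antiderivative is $x\arcosh(2\omega/x)+2\omega\arcsin(x/(2\omega))$, so the
integral over $(0,n)$ equals $\pi\omega-n\Lambda(r)$. The integral over $(0,1)$
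is at most $\int_0^1\log(4\omega/x)\,dx=\log(4e\omega)$.
\end{proof}

\begin{theorem}\label{thm:wave}
Consider the scheme \eqref{eq:wave}, with $\kappa>1$ and $k\ge1$, both of which
may depend on $n$.
\begin{enumerate}
\item[(i)] If $n\to\infty$ and $(1-r)\,n^{2/3}\to+\infty$, then
$E^{\mathrm W}_k(n)\to1$.
\item[(ii)] Whenever $r>1$,
\[
\frac1{4enr}\,e^{-n\Lambda(r)}\le E^{\mathrm W}_k(n)
\le\frac{Cr^2}{r-1}\,e^{-n\Lambda(r)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A method with error $\epsilon$ satisfies the hypothesis of
Proposition~\ref{prop:lower} with $\chi(s)=1+s$ and
$F(s)=\cos(2n\arctan\sqrt s)$. On $\T$, this function is $F=\re y^n$.

\emph{Part (i).} Let $p=\lfloor n-2\omega\rfloor$, so that $p\le n$ and
$p/n^{1/3}\to\infty$. Let
\[
\Gamma(y)=\sum_{|j|<p}\Bigl(1-\frac{|j|}{p}\Bigr)(y/\ii)^j
\]
be the Fej\'er kernel centred at $\mu=\pi/2$. It is nonnegative on $\T$ and has
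mean one. Its integral outside the arc $|\mu-\pi/2|\le\delta$ is at most
$C/(p\delta)$. Fix $0<\rho<1$ and define
\[
H(y)=\frac{y}{1-\rho y^2},\qquad
G(y)=\frac{\ii^{\,n-p}\,y^p\,\Gamma(y)}{1-\rho y^{2n}} .
\]
Since $y^p\Gamma$ is a polynomial that vanishes at zero, $G\in\mathcal A_0$. On
$\T_+$,
\[
G\phi^k=\Gamma(y)H(y^n)e^{\ii\vartheta(\mu)},\qquad
\vartheta(\mu)=2\omega\log\tan\frac\mu2-(n-p)\Bigl(\mu-\frac\pi2\Bigr).
\]
Near $\pi/2$ we have $\log\tan(\mu/2)=\mu-\pi/2+O(|\mu-\pi/2|^3)$. Also
$|2\omega-(n-p)|\le1$ and $2\omega\le n$. Hence
$|\vartheta|\le\delta+Cn\delta^3$ on the arc, for small $\delta$.

Choose $\delta=p^{-1/2}n^{-1/6}$. Then $p\delta\to\infty$ and
$n\delta^3\to0$. Both $|G|$ and $|\Gamma H(y^n)|$ are at most $\Gamma/(1-\rho)$
on $\T$, so
\[
\int_\T\bigl|G\phi^k-\Gamma H(y^n)\bigr|\to0,\qquad\int_{\T_-}|G|\to0 .
\]
The frequencies of $\Gamma$ have modulus less than $n$. Therefore
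$\int_\T\Gamma(y)f(y^n)=\int_\T f$ for every continuous $f$. Moreover,
\[
\int_\T\re H\,\re y=\frac12,\qquad
\int_\T|\re H|=\int_\T\frac{(1-\rho)\,|\re y|}{|1-\rho y^2|^2}\le\frac1{1+\rho}.
\]
Inserting these facts into \eqref{eq:dual} gives
\[
\frac12-o(1)\le\epsilon\Bigl(\frac1{1+\rho}+o(1)\Bigr),
\]
where the $o(1)$ terms do not depend on the method. Thus
$\liminf E^{\mathrm W}_k(n)\ge(1+\rho)/2$, and we let $\rho\to1$.

\emph{Part (ii), lower bound.} Take $G(y)=y$ in \eqref{eq:dual2}. The integral
$\int_\T y\phi^k\re y^n$ is one half of the coefficient of $y^{n-1}$ in
$\phi^k$. Now apply Lemma~\ref{lem:coefficient} and use $2\omega=nr$.

\emph{Part (ii), upper bound.} Here $\omega>1/2$. Put $t=\arcosh r$ and
$\gamma=2\arccos(1/r)$, so that $\sin(\gamma/2)=\tanh t$. On the circle
$|\zeta|=e^{-t}$, formulas \eqref{eq:map} and \eqref{eq:mapfacts} give
\[
|\arg z(\zeta)|\le\pi-\gamma,\qquad |z(\zeta)|^{\pm1/2}\le\coth(t/2).
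\]
Choose $J$ with $Jh\ge2\log\coth(t/2)+4\sqrt{\pi\omega}$. Let $c_{j,n}$ be the
coefficient of $\zeta^n$ in $\frac12\sqrt{z(\zeta)}\,c_j(z(\zeta))$, which is
real. In $k$ rounds we can compute
\[
\widetilde\bu=\sum_{|j|\le J}c_{j,n}\,X_{\sigma_j}(M+K)\bu^{(0)} .
\]
We have $M+K\preceq\max(1,|z|^{-1})A_{|z|}$. By \eqref{eq:generating},
Proposition~\ref{prop:upper} and Cauchy's estimate on $|\zeta|=e^{-t}$,
\[
\|\bu^{(n)}-\widetilde\bu\|_{M+K}
\le\frac{C\coth(t/2)}{\sin\gamma}\,e^{nt-\omega\gamma}\,\|\bu^{(0)}\|_{M+K}.
\]
Finally, $nt-\omega\gamma=-n\Lambda(r)$ and
$\coth(t/2)/\sin\gamma=r^2/(2(r-1))$.
\end{proof}

Hence $n^{-1}\log E^{\mathrm W}_k(n)\to-\Lambda(r_0)$ if $n\to\infty$ and
$k/k_*\to r_0\in(1,\infty)$. The same spatial solves give all earlier time
levels with the same error bound, since Cauchy's estimate only improves for
lower coefficients. For fixed $\kappa$ and any fixed tolerance in $(0,1)$, the
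optimal number of rounds for the entire trajectory is thus $(1+o(1))k_*$. It
grows linearly with $n$, as does the number of solves in time stepping.

\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above. They are not
results of numerical experiments.

\begin{example}
The stability angles of BDF3 to BDF6 are approximately $86.03^\circ$,
$73.35^\circ$, $51.84^\circ$ and $17.84^\circ$. The corresponding ratios
$\pi/\alpha$ are $2.09$, $2.45$, $3.47$ and $10.09$, compared with $2$ for the
backward Euler, Crank--Nicolson and BDF2 schemes. Table~\ref{tab:values} lists
some optimal convergence factors and wave thresholds.
\end{example}

\begin{table}[ht]
\centering
\caption{Optimal factors $\eta^{\alpha/\pi}$ for heat equations and rounds per
time step for wave equations}\label{tab:values}
\begin{tabular}{rccccc}
\toprule
$\kappa$ & $\eta$ & $\alpha=\pi/2$ & BDF4 & BDF6 & $k_*/n$\\
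\midrule
2   & 0.172 & 0.414 & 0.488 & 0.840 & 0.89\\
4   & 0.333 & 0.577 & 0.639 & 0.897 & 1.43\\
100 & 0.818 & 0.905 & 0.921 & 0.980 & 7.83\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
We compare the optimum with MINRES preconditioned by $\mathcal P_\theta$, with
each spatial inverse replaced by one application of $Q_\sigma$. Let $\theta=1$,
$n\ge2$, $M=I$, $K=sI$ and $Q_\sigma=(s+\sigma)^{-1}B$, where $B$ is diagonal
with entries in $[1,\kappa]$. As $s\to\infty$, the preconditioned matrix tends
to $Y_n\otimes B$, where $Y_n$ is the flip matrix. Its eigenvalues are the
entries of $B$ with both signs.

Let the squares of these entries be the $j+1$ Chebyshev extreme points of
$[1,\kappa^2]$. For the limit matrix, the worst-case relative residual after
$2j$ MINRES steps is then at least $((\kappa-1)/(\kappa+1))^j$
\cite[Section~3.1]{Greenbaum}. For large $\kappa$ and small $\epsilon$, this
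means about $\kappa\log(1/\epsilon)$ steps. By Theorem~\ref{thm:heat}, the
optimum is about $\sqrt\kappa\log(1/\epsilon)$ rounds.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have determined the limits of deterministic black-box all-at-once solvers
that, like $\mathcal P_\theta$, rely on preconditioners for positive real
shifts. For $A(\alpha)$-stable schemes the optimal worst-case factor per round
is $\eta^{\alpha/\pi}$. For the average acceleration scheme the number of
rounds must be proportional to the number of time steps, with the constant in
\eqref{eq:threshold}. Banded block Toeplitz structure alone is therefore not
enough for this approach to converge in a number of rounds independent of $n$.

The hard matrices commute and have $M=I$, but they are not claimed to be sparse
or to arise from a mesh. A method that exploits more about a particular
discretization or preconditioner may do better. The lower bounds also do not
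apply to exact shifted solves, to fast diagonalization in space, or to solvers
for complex shifts such as those used in \cite{HBMW}.

Three questions remain. Our method for heat equations uses $(2J+1)n$ solves per
round, whereas $\mathcal P_\theta$ uses $n$, and we do not know whether $O(n)$
solves per round can attain the optimal factor. The weights \eqref{eq:weights}
can grow exponentially with $\omega$, so a version suited to fixed precision
would be of interest. Finally, we have not treated randomized methods, for
which the techniques of \cite{DEM} may be useful.

\begin{thebibliography}{99}

\bibitem{Andersson} J.-E. Andersson, Approximation of $e^{-x}$ by rational
functions with concentrated negative poles, \emph{J. Approx. Theory} 32 (1981),
85--95.

\bibitem{CMS} M. Crocoll, R. Maier, J. Storn, A parallel-in-time solver via
orthogonal decompositions, arXiv:2612.41044.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector
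complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{EH} J. van den Eshof, M. Hochbruck, Preconditioning Lanczos
approximations to the matrix exponential, \emph{SIAM J. Sci. Comput.} 27
(2006), 1438--1457.

\bibitem{GWZ} M. J. Gander, S.-L. Wu, T. Zhou, Time parallelization for
hyperbolic and parabolic problems, arXiv:2503.13526.

\bibitem{Greenbaum} A. Greenbaum, \emph{Iterative Methods for Solving Linear
Systems}, SIAM, 1997.

\bibitem{HBMW} T. S. Haut, T. Babb, P. G. Martinsson, B. A. Wingate, A
high-order time-parallel scheme for solving wave propagation problems via the
direct construction of an approximate time-evolution operator, \emph{IMA J.
Numer. Anal.} 36 (2016), 688--716.

\bibitem{HK} F. Hecht, S.-M. Kaber, Partial fraction decomposition of matrices
and parallel computing, \emph{J. Math. Study} 52 (2019), 244--257.

\bibitem{HFDS} S. Hon, P. Y. Fung, J. Dong, S. Serra-Capizzano, A sine
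transform based preconditioned MINRES method for all-at-once systems from
constant and variable-coefficient evolutionary PDEs, arXiv:2201.10062.

\bibitem{LLHW} C. Li, X. Lin, S. Hon, S.-L. Wu, A preconditioned MINRES method
for block lower triangular Toeplitz systems, \emph{J. Sci. Comput.} 100 (2024).

\bibitem{Lubich} C. Lubich, Convolution quadrature and discretized operational
calculus I, \emph{Numer. Math.} 52 (1988), 129--145.

\bibitem{MPW} E. McDonald, J. Pestana, A. Wathen, Preconditioning and iterative
solution of all-at-once systems for evolutionary partial differential
equations, \emph{SIAM J. Sci. Comput.} 40 (2018), A1012--A1033.

\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{NS} M. Neum\"uller, I. Smears, Time-parallel iterative solvers for
parabolic evolution equations, \emph{SIAM J. Sci. Comput.} 41 (2019), C28--C51.

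\bibitem{Ruprecht} D. Ruprecht, Wave propagation characteristics of Parareal,
arXiv:1701.01359.

\bibitem{SS} G. Schmeisser, F. Stenger, Sinc approximation with a Gaussian
multiplier, \emph{Sampl. Theory Signal Image Process.} 6 (2007), 199--221.

\bibitem{Schmudgen} K. Schm\"udgen, \emph{The Moment Problem}, Springer, 2017.

\bibitem{ST} S. Serra-Capizzano, E. Tyrtyshnikov, Any circulant-like
preconditioner for multilevel matrices is not superlinear, \emph{SIAM J. Matrix
Anal. Appl.} 21 (2000), 431--439.

\bibitem{SMHD} B. S. Southworth, W. Mitchell, A. Hessenthaler, F. Danieli,
Tight two-level convergence of linear Parareal and MGRIT: extensions and
implications in practice, arXiv:2010.11879.

\bibitem{Trefethen} L. N. Trefethen, Quantifying the ill-conditioning of
analytic continuation, arXiv:1908.11097.

\bibitem{Worley} P. H. Worley, Limits on parallelism in the numerical solution
of linear partial differential equations, \emph{SIAM J. Sci. Stat. Comput.} 12
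(1991), 1--35.

\end{thebibliography}

\end{document}
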